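# Exact hybrid models for generalized linear fractional programs: second-order cones count multiplications

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hybrid relaxations of generalized linear fractional programs (GLFPs) combine linear inequalities with second-order cones. We study how many three-dimensional cones such a model needs to represent, without error, a function with positive definite Hessian. Let $\mu$ be the least number of squarings in a nonsingular quadratic system that defines the function near a point. First, $6\mu$ cones and $O(\mu)$ linear inequalities suffice near that point. Second, if $\mu\le s$ throughout a polytope in $\mathbb R^N$, then $6(N+1)s$ cones suffice on the whole polytope, whatever the conditioning. The number of linear inequalities is then finite, but we do not bound it. Third, a model with $k$ cones and any number of linear inequalities forces $\mu\le7k$ on a dense open set. At generic points, conic and arithmetic complexity therefore agree up to absolute constants. We obtain exact models of convexified GLFP objectives with rational exponents, and conic characterizations of the matrix multiplication exponent and of Valiant's class VP for forms. Arbitrary real coefficients are allowed throughout.

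**Keywords:** generalized linear fractional programs; hybrid relaxation; second-order cone; extended formulation; algebraic complexity

**Mathematics Subject Classification:** 90C25, 90C26, 90C32, 68Q17

## 1. Introduction

Our starting point is the generalized linear fractional program

$$\text{GLFP}:\begin{cases}\min\ f(x)=\displaystyle\sum_{i=1}^p\delta_i\prod_{j=1}^{T_i}\left(\frac{c_{ij}^\top x+e_{ij}}{d_{ij}^\top x+f_{ij}}\right)^{\alpha_{ij}}\\ \text{s.t. } Ax\le b,\end{cases}$$

whose numerators and denominators are positive on a bounded feasible set. We can write $f(x)=F(z)$, where $z\in\mathbb R^N$ is a linear image of $x$ and $N\le2\sum_iT_i$.

Global methods for the GLFP branch in an outcome space and solve a convex relaxation at each node. Jiao, Li and Shang [2] built linear relaxations from envelopes, and Hou and Liu [3] used second-order cones. Jing, Gao and Huang [1] asked whether a hybrid of the two is more efficient. They write each bilinear term as a difference of squares, keep the convex square, and replace the concave one by its envelope. Each term then contributes its own error, even where $F$ is convex.

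These errors can be avoided by splitting the whole objective at once. On a box $[\underline z,\bar z]$, write $F=(F+\gamma|z|^2)-\gamma|z|^2$ and replace the second summand by its convex envelope. This gives the $\alpha$BB underestimator [4]

$$F_\gamma(z)=F(z)+\gamma\sum_{l=1}^N(z_l-\underline z_l)(z_l-\bar z_l).\tag{1.1}$$

To use it in a hybrid relaxation, one must model $F_\gamma$ by cones. The usual composition rules do not apply, since $F_\gamma$ is convex only as a whole.

Several results bear on this task. Rational powers and geometric means have small conic models [5, 6]. Helton and Nie [7] obtained semidefinite representations under curvature assumptions. Scheiderer proved second-order cone representability for closed convex semialgebraic sets in the plane [8], and for compact convex semialgebraic sets with Nash-smooth, positively curved boundary [9]. These existence theorems are the closest to our work. They do not identify the size needed. Some hypothesis is necessary, since the $3\times3$ semidefinite cone has no second-order cone representation [10]. Lower bounds for convex bodies have been derived from algebraic degree [11] and from dimension [12]. Finally, Tarasov and Vyalyi [13] compared numbers given by arithmetic circuits using semidefinite programs, and Hrubeš [14] bounded certain nonnegative ranks by Boolean circuit size.

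This leaves a basic question: what determines the number of cones in the best hybrid model of a function? For functions with positive definite Hessian, we show that it is the number of multiplications needed to define the function. Our contributions are the following.

(*i*) A nonsingular system with $s$ squarings yields an exact local model with $6s$ cones and $O(s)$ linear inequalities (Theorem 2.1). Its individual operations need not be convex or monotone.

(*ii*) Different regions can share the same cones. If such a system exists at every point of a polytope, then $6(N+1)s$ cones and finitely many linear inequalities suffice on all of it (Theorem 4.1).

(*iii*) A model with $k$ cones yields a system with $7k$ squarings on a dense open set, however many linear inequalities it has (Theorem 4.2).

(*iv*) For rational exponents, (1.1) has local models of size linear in the bit length of the exponents. After a sufficiently large multiple of $|z|^2$ is added, $\operatorname{tr}(ABC)$ on $r\times r$ matrices needs $r^{\omega+o(1)}$ cones, and the permanent has polynomial-size models exactly when $\mathrm{VP}=\mathrm{VNP}$ over $\mathbb R$ (Section 5).

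Section 2 gives the equivalent quadratic system and its local model. Section 3 merges regions. Section 4 contains the global construction and the lower bound. Applications follow in Section 5 and conclusions in Section 6.

## 2. Equivalent form of the objective and its local lift

In Sections 2–4, $F$ is an arbitrary real function of $z\in\mathbb R^N$, and $|\cdot|$ is the Euclidean norm.

### 2.1. Equivalent transformation

**Definition 2.1.** A *lift of $F$ on $X$ with $k$ cones* consists of a polyhedron $\Pi$ of points $\zeta=(z,t,y)$ and affine maps $\zeta\mapsto(u_j,v_j)\in\mathbb R\times\mathbb R^2$ such that, for every $z\in X$,

$$F(z)=\min\{t:\ (z,t,y)\in\Pi,\ |v_j|\le u_j,\ j=1,\dots,k\},$$

with the minimum attained. The lift is *bounded* if $\Pi$ is a polytope. Let $\kappa(F,X)$ be the least possible $k$, and let $\kappa(F,z_0)$ be its minimum over neighborhoods $X$ of $z_0$.

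Every second-order cone representation of the epigraph gives a lift, because a cone of dimension $m+1\ge3$ splits into $m-1$ three-dimensional cones [15]. A constraint $b^2\le ac$ with $a,c\ge0$ is one cone.

**Definition 2.2.** Let $L_1,\dots,L_s$ be linear forms on $\mathbb R^N\times\mathbb R^s$. By the implicit function theorem, the system

$$g_l=L_l(z,g)^2,\qquad l=1,\dots,s,\tag{2.1}$$

has a unique analytic solution $g(z)$ near $0$ with $g(0)=0$, and $g(z)=O(|z|^2)$. Let $\mu(F,z_0)$ be the least $s$ for which some such system gives

$$F(z_0+z)=(\text{an affine function of }z)+\sum_{l=1}^sc_lg_l(z)\tag{2.2}$$

near $z=0$. Both $\kappa$ and $\mu$ may be infinite.

**Lemma 2.1.** Suppose that each of $E_0,\dots,E_m$ is an affine function of $(z,y)\in\mathbb R^N\times\mathbb R^m$ plus a linear combination of the squares of the same $s$ affine functions. Suppose that $E=(E_1,\dots,E_m)$ vanishes at $(z_0,y_0)$ and that $\partial E/\partial y$ is nonsingular there. If $F(z)=E_0(z,y(z))$ for the local solution $y(z)$ of $E=0$, then $\mu(F,z_0)\le s$.

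*Proof.* Translate $(z_0,y_0)$ to the origin. After expanding the squares, we may assume that the $s$ functions are linear forms $A_l$. Then $E=Jz+Ky+C(A_l^2)_l$ with $K$ nonsingular. Put $g_l=A_l(z,y(z))^2$, so that $y(z)=-K^{-1}(Jz+Cg)$. Substituting this into $A_l$ and $E_0$ gives (2.1) and (2.2). □

**Remark 2.1.** We record three facts.

(a) By $4ab=(a+b)^2-(a-b)^2$, a multiplication costs two squarings. So does a division with nonzero denominator, written as $by=a$. A $q$-th power, or the $q$-th root of a positive quantity, costs at most $4\log_2q$ squarings by binary exponentiation. Linear operations are free. The Jacobian of a sequence of these operations is block triangular with nonsingular diagonal blocks, so the costs add.

(b) The set $\{z:\mu(F,z)\le s\}$ is open, since (2.1) remains nonsingular near the origin.

(c) The quadratic part of (2.2) is $\sum_lc_lL_l(z,0)^2$. Hence $\mu(F,z_0)\ge N$ when $\nabla^2F(z_0)\succ0$.

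### 2.2. Relaxation technique

We first model one polynomial of a single variable. As in [8], we do so by decomposing its tangent remainder.

**Lemma 2.2.** The function $\phi(a)=6a^2-a^4$ has a bounded lift on $[-1,1]$ with three cones.

*Proof.* Let $P=(1+\tau)/2$ and $Q=(1-\tau)/2$. Numbers $m_0,\dots,m_4\in[0,1]$ define a linear functional on polynomials in $\tau$ of degree at most four by $\Lambda(P^iQ^{4-i})=m_i$. Minimize $\Lambda(\phi)$ subject to

$$\Lambda(1)=1,\qquad\Lambda(\tau)=a,\qquad m_i^2\le m_{i-1}m_{i+1}\quad(i=1,2,3).$$

Evaluation at $a$ is feasible and has value $\phi(a)$.

The three cones imply that $\Lambda$ is nonnegative on $Q^2\ell^2$, $PQ\ell^2$ and $P^2\ell^2$ for every affine function $\ell$. Now

$$\phi(\tau)-\phi(a)-\phi'(a)(\tau-a)=(\tau-a)^2(6-\tau^2-2a\tau-3a^2),$$

and the last factor equals

$$(1-a)(5+3a)P^2+(14-6a^2)PQ+(1+a)(5-3a)Q^2.$$

These coefficients are nonnegative for $|a|\le1$. Thus every feasible $\Lambda$ satisfies $\Lambda(\phi)\ge\phi(a)$. □

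The next proof combines an exact $\ell_1$ penalty [16] with the augmentation of a quadratic form that is positive on a subspace [17]. The terms are chosen so that the penalized function is jointly convex and splits into pieces of constant size.

**Theorem 2.1.** If $\mu(F,z_0)\le s$ and $\nabla^2F(z_0)\succ0$, then $F$ has a bounded lift on a cube centered at $z_0$ with at most $6s$ cones and $O(s)$ linear inequalities.

*Proof.* We may assume $z_0=0$ and discard the affine term of (2.2).

**Step 1. The penalty function.** The quadratic form $\sum_lc_lL_l^2$ is positive definite on the subspace $g=0$. We can therefore choose first $\beta>0$ large and then $\eta>0$ small so that

$$\Phi(z,g)=\sum_lc_lL_l^2+\beta|g|^2-2\eta\sum_lL_l^2$$

is positive definite on $\mathbb R^{N+s}$. Define

$$S(z,g)=\sum_l\left[c_lL_l^2+\beta(g_l^2-L_l^4)\right],\qquad\Psi(z,g)=S(z,g)+\eta\sum_l|g_l-L_l^2|.$$

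By (2.1), $\Psi(z,g(z))=S(z,g(z))=F(z)$.

**Step 2. Exactness.** Let $G(z,g)=(L_l^2)_l$ and $\rho=\sqrt{\eta/(6\beta)}$. The derivatives of $S$ and $G$ vanish at the origin. Hence, for small $r>0$, on the cube $\|z\|_\infty,\|g\|_\infty\le r$ we have $|L_l|\le\rho$ and

$$\|G(z,g)-G(z,g')\|_1\le\tfrac12\|g-g'\|_1,\qquad|S(z,g)-S(z,g')|\le\tfrac\eta2\|g-g'\|_1.$$

Since $g(z)=O(|z|^2)$, we may also assume that $\|g(z)\|_\infty\le r$ whenever $\|z\|_\infty\le r$.

Take $g'=g(z)$. The first inequality gives $\|g-G(z,g)\|_1\ge\frac12\|g-g(z)\|_1$. The second then gives $\Psi(z,g)\ge F(z)$. Consequently,

$$F(z)=\min_{\|g\|_\infty\le r}\Psi(z,g)\qquad(\|z\|_\infty\le r).\tag{2.3}$$

**Step 3. The cones.** Since $|g_l-L_l^2|+L_l^2=\max\{g_l,2L_l^2-g_l\}$, we have

$$\Psi=\Phi+\eta\sum_l\max\{g_l,\,2L_l^2-g_l\}+\beta\rho^4\sum_l\phi(L_l/\rho).$$

The form $\Phi$ is a sum of $N+s$ squares and needs $N+s$ cones. Each maximum needs one cone, and each copy of $\phi$ needs three. The total is $N+5s\le6s$, by Remark 2.1(c). There are $O(s)$ variables and linear inequalities. Sufficiently large bounds on the variables make the lift bounded without changing (2.3). □

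### 2.3. Comparison with existing relaxation methods

The convex hull of the graph of one bilinear term over a box is the McCormick polytope [18]. No cone constraint that is valid for this graph can tighten it. The strict improvement stated in [1, Theorem 2.3] does not conflict with this fact: in the notation of that paper, its hypotheses give

$$\underline d^{\,2}<\underline z\,\bar d\le\left(\frac{\underline z+\bar d}{2}\right)^2<\underline d^{\,2},$$

so they cannot hold together.

Theorem 2.1 starts from the same difference-of-squares identity as [1], but replaces no square by a secant. The form $\Phi$ couples all operations, so that the curvature of the whole function compensates for the nonconvexity of each equation.

## 3. Region merging techniques

The disjunctive formulation of Balas [19] merges lifts on $M$ regions using $Mk$ cones. We show that $k$ cones suffice if exactness is required only away from the interfaces. For a point $\zeta$ of the polyhedron of a lift, put

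$$\nu(\zeta)=\max\{0,\ |v_1|-u_1,\dots,|v_k|-u_k\}.$$

**Lemma 3.1.** Let $F$ be Lipschitz on a polytope $X$ and have a bounded lift on $X$ with at most $k$ cones. Then it has a bounded lift with exactly $k$ cones such that, for some $H>0$, every $\zeta=(z,t,y)\in\Pi$ satisfies $z\in X$ and

$$t\ge F(z)-H\nu(\zeta).$$

*Proof.* Add $z\in X$ to the linear constraints. Suppose that no feasible point satisfies $|v_j|<u_j$. The image of the feasible set under $(u_j,v_j)$ is then a convex subset of the boundary of the cone, so it lies in one ray. Replace that cone by linear constraints describing the ray. Pad the list of cones with constant ones, $(u_j,v_j)=(1,0)$.

By averaging, there are now a point $\zeta^\circ\in\Pi$ and a number $\sigma>0$ with $u_j-|v_j|\ge\sigma$ at $\zeta^\circ$ for all $j$. Given $\zeta\in\Pi$, set $\lambda=\nu(\zeta)/(\nu(\zeta)+\sigma)$. The point $(z',t',y')=(1-\lambda)\zeta+\lambda\zeta^\circ$ is feasible, so $t'\ge F(z')$. Its distance from $\zeta$ is at most $\nu(\zeta)\operatorname{diam}(\Pi)/\sigma$. The Lipschitz property completes the proof. □

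The following is the folding construction of Ben-Tal and Nemirovski [15]. They use it to remove a cone approximately. We use it to move all boundary rays close to one ray.

**Lemma 3.2.** Let $e=(1,0)$ and $\theta>0$. There is a polyhedral cone $\mathcal P_\theta$ of triples $(u,v,w)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$ such that:

(a) if $|v|\le u$, then $(u,v,w)\in\mathcal P_\theta$ for some $w$ with $|w|=u$;

(b) if $(u,v,w)\in\mathcal P_\theta$, then $|v|\le|w|$ and $|w-ue|\le\theta u$.

*Proof.* Require each coordinate of $w^0$ to be at least the absolute value of the corresponding coordinate of $v$. For $m=1,\dots,D$, let $(\xi,\xi')$ be the clockwise rotation of $w^{m-1}$ through $\pi/2^{m+1}$, and require $w^m=(\xi,\xi'')$ with $\xi''\ge|\xi'|$. Finally, require $w=w^D$ and $\|w-ue\|_1\le\theta u$. Let $\mathcal P_\theta$ be the projection of this system.

Norms do not decrease along the chain, which proves (b). For (a), choose $w^0$ of norm $u$ and take $\xi''=|\xi'|$ at every step. Then $|w|=u$, and the angle of $w$ lies in $[0,\pi/2^{D+1}]$. The last constraint holds once $D$ is large enough in terms of $\theta$. □

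**Theorem 3.1.** Let a polytope $X$ be the union of nonempty polytopes $X_1,\dots,X_M$. Let $F$ be continuously differentiable near $X$ and strictly convex on $X$, with a bounded lift with at most $k$ cones on each $X_i$. For every $\Delta>0$, there is a function $\varphi\le F$ on $X$ such that $\kappa(\varphi,X)\le k$ and $\varphi(a)=F(a)$ whenever $a$ lies in one region and has distance at least $\Delta$ from all the others.

*Proof.* Take lifts with polytopes $\Pi_i$ as in Lemma 3.1, with a common constant $H$. Let $R>0$ bound all the functions $u_j$ on these polytopes. By strict convexity and compactness, there is $\sigma>0$ such that

$$F(z)-F(a)-\nabla F(a)^\top(z-a)\ge\sigma\qquad(z,a\in X,\ |z-a|\ge\Delta).\tag{3.1}$$

Set $\theta=\sigma/(4HR)$.

Introduce variables $\lambda_i\ge0$ and $\zeta^i=(z^i,t^i,y^i)\in\lambda_i\Pi_i$. Let $(u^i_j,v^i_j)$ be the affine maps of the $i$-th lift evaluated at $\zeta^i$, with constant terms multiplied by $\lambda_i$. Define

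$$\varphi(z)=\begin{cases}\min\ \sum_it^i\\ \text{s.t. }\sum_i\lambda_i=1,\quad\sum_iz^i=z,\\ \qquad(u^i_j,v^i_j,w^i_j)\in\mathcal P_\theta\quad\text{for all }i,j,\\ \qquad\left|\sum_iw^i_j\right|\le\sum_iu^i_j,\quad j=1,\dots,k.\end{cases}\tag{3.2}$$

This program has $k$ cones and a compact feasible set. If $z\in X_i$, taking $\lambda_i=1$ and using Lemma 3.2(a) shows that $\varphi(z)\le F(z)$.

Now let $a\in X_1$ have distance at least $\Delta$ from the other regions, and take a feasible point of (3.2) for $z=a$. Put

$$\epsilon=1-\lambda_1,\qquad\nu_i=\max\{0,\ \max_j(|v^i_j|-u^i_j)\}.$$

Lemma 3.2(b) gives $\nu_i\le\theta R\lambda_i$, so $\sum_{i\ne1}\nu_i\le\theta R\epsilon$.

The shared cones give a similar bound for $\nu_1$. Fix $j$. If $w^1_j=0$, then $v^1_j=0$ and this cone contributes no violation. Otherwise, $\hat e=w^1_j/|w^1_j|$ satisfies $|\hat e-e|\le2\theta$. Hence $\hat e^\top w^i_j\ge(1-3\theta)u^i_j$ for every $i$, and

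$$|w^1_j|+(1-3\theta)\sum_{i\ne1}u^i_j\ \le\ \hat e^\top\sum_iw^i_j\ \le\ \sum_iu^i_j.$$

It follows that $\nu_1\le3\theta R\epsilon$.

If $\lambda_i=0$, then $\zeta^i=0$. Lemma 3.1 and (3.1) therefore yield

$$\sum_it^i\ \ge\sum_{\lambda_i>0}\lambda_iF(z^i/\lambda_i)-H\sum_i\nu_i\ \ge\ F(a)+\sigma\epsilon-4H\theta R\epsilon=F(a).$$

Thus $\varphi(a)=F(a)$. □

## 4. Algorithm, global exactness, and computational complexity

### 4.1. A construction on the whole polytope

Every point lies well inside a cell of one of $N+1$ suitably shifted grids. This standard covering device removes the interfaces left by Theorem 3.1.

**Algorithm 1.** Construction of an exact hybrid lift.

**Input.** A polytope $X\subset\mathbb R^N$ and a function $F$ with $\mu(F,z)\le s$ and $\nabla^2F(z)\succ0$ at every $z\in X$.

**Step 1. (Local lifts)** Cover $X$ by the interiors of finitely many cubes given by Theorem 2.1. Choose $h>0$ so that every axis-parallel cube of side $h$ meeting $X$ lies in one of them.

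**Step 2. (Grids)** For $m=0,\dots,N$, subdivide $X$ by the hyperplanes $z_l\in mh/(N+1)+h\mathbb Z$.

**Step 3. (Merging)** Apply Theorem 3.1 to the $m$-th subdivision with $\Delta=h/(2N+2)$, and call the resulting function $\varphi_m$.

**Output.** The lift of $\max_m\varphi_m$.

### 4.2. Global exactness

**Theorem 4.1.** Let $X\subset\mathbb R^N$ be a polytope. If $\mu(F,z)\le s$ and $\nabla^2F(z)\succ0$ at every $z\in X$, then

$$\kappa(F,X)\le6(N+1)s.$$

*Proof.* The function $F$ is analytic near $X$ and strictly convex on $X$. Step 1 is possible by compactness, and every cell has a bounded lift with at most $6s$ cones. Hence $\varphi_m\le F$ and $\kappa(\varphi_m,X)\le6s$.

Let $a\in X$. In each coordinate, the hyperplanes of all the grids together have spacing $2\Delta$. So each coordinate of $a$ is at distance less than $\Delta$ from a hyperplane of at most one grid. There are $N$ coordinates and $N+1$ grids. For some $m$, the point $a$ is therefore at distance at least $\Delta$ from every hyperplane of grid $m$, and $\varphi_m(a)=F(a)$. Thus $F=\max_m\varphi_m$, and the $N+1$ lifts combine into a lift of $F$. □

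The size of $X$ and the conditioning of $F$ affect only the number of linear inequalities.

### 4.3. Computational complexity

We now prove the converse. Fawzi and Safey El Din [11] used the optimality conditions of a lift to bound an algebraic degree. We need these conditions to form a nonsingular system, which can fail for the given lift. We obtain this property by passing to a minimal lift.

**Theorem 4.2.** If $F$ has a lift with $k$ cones on an open set $U$, then $\mu(F,z)\le7k$ on a dense open subset of $U$.

*Proof.* By Remark 2.1(b), it suffices to find one such point in each open ball $B\subset U$. We use three standard facts. Sets defined by first-order conditions on semialgebraic data are semialgebraic [20]. A semialgebraic set either contains a ball or is nowhere dense [20]. Finally, a constraint that is strictly satisfied at an optimal solution of a convex program can be deleted without changing the value.

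**Step 1. Removing linear inequalities.** Let $\mathcal K=\{(u,v):|v|\le u\}$. Call a program

$$\min\{t(z,y):\ y\in\mathbb R^m,\ w_j(z,y)\in\mathcal K,\ j=1,\dots,k'\}\tag{4.1}$$

*admissible* if $t$ and the $w_j$ are affine and its minimum is attained and equals $F(z)$ for all $z$ in some open ball $B'\subset B$.

Any lift on a ball in $B$ gives an admissible program with no more cones. Indeed, on a smaller ball there is always an optimal solution with one fixed set of tight linear inequalities. Turn these into equations and delete the other inequalities. The equations are solvable for all $z$ in a ball, so an affine substitution eliminates them.

Choose an admissible program with $k'$ minimal and, subject to that, with $m$ minimal. Then $k'\le k$. If $k'=0$, then $F$ is affine on $B'$ and we are done. Otherwise, let $c^\top y$ and $W_jy$ be the parts of $t$ and $w_j$ that are linear in $y$.

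**Step 2. Consequences of minimality.**

(a) *If $W_jd=0$ for all $j$, then $d=0$.* The value is finite, so $c^\top d=0$. A nonzero $d$ would let us reduce $m$.

(b) *The program is strictly feasible for every $z\in B'$.* Suppose that $w_j$ lies on the boundary of $\mathcal K$ at all feasible points over $B'$. By convexity, its values lie in one ray. We could replace this cone by linear constraints and repeat Step 1, reducing $k'$. Hence each cone is strictly satisfied somewhere. Averaging gives a strictly feasible pair $(z^\circ,y^\circ)$ with $z^\circ\in B'$. Every $z\in B'$ is a convex combination of $z^\circ$, with positive weight, and a point of $B'$. This proves (b).

(c) *For $z$ outside a nowhere dense set, no optimal solution has $w_j=0$, and deleting any cone lowers the value.* Otherwise, one of these statements fails on a ball for a fixed $j$. There we could replace cone $j$ by the equations $w_j=0$, or delete it. Either change reduces $k'$.

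Fix $z_1\in B'$ satisfying (c), and an optimal solution $y_1$. Every $w_j(z_1,y_1)$ is a nonzero boundary point of $\mathcal K$. Let $q(u,v)=|v|^2-u^2$. At such points, the gradient of $q$ is a positive multiple of the gradient of the convex function $|v|-u$. By (b), there are multipliers $\lambda_j\ge0$ such that

$$c+\sum_j\lambda_j\nabla_yq(w_j)=0,\qquad q(w_j)=0\quad(j=1,\dots,k').\tag{4.2}$$

By Carathéodory's theorem for cones, we may assume that the gradients with $\lambda_j>0$ are linearly independent. A cone with $\lambda_j=0$ could be deleted without changing the value, contrary to (c). So all multipliers are positive, and the matrix $G$ with rows $\nabla_yq(w_j)^\top$ has full row rank.

**Step 3. Nonsingularity.** The Jacobian of (4.2) with respect to $(y,\lambda)$ is

$$\begin{pmatrix}M&G^\top\\G&0\end{pmatrix},\qquad\text{where}\quad d^\top Md=2\sum_j\lambda_jq(W_jd).$$

It suffices to show that $M$ is positive definite on $\ker G$.

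Let $Gd=0$. Then $W_jd$ lies in the tangent plane of $\mathcal K$ at $w_j$. By the Cauchy–Schwarz inequality, $q$ is nonnegative on this plane and vanishes there only on the line spanned by $w_j$. Thus $d^\top Md\ge0$.

Suppose that equality holds with $d\ne0$. Then $W_jd=\tau_jw_j$ for all $j$, and by (a) some $\tau_j$ is nonzero. Also $c^\top d=0$ by (4.2). Choose $j_0$ with $|\tau_{j_0}|$ maximal. At $y_1-d/\tau_{j_0}$, the cone vectors are $(1-\tau_j/\tau_{j_0})w_j\in\mathcal K$ and the objective is unchanged. This is an optimal solution with $w_{j_0}=0$, contrary to (c). The Jacobian is therefore nonsingular.

**Step 4. Counting squarings.** For $z$ near $z_1$, the implicit solution of (4.2) keeps $\lambda_j>0$ and $u_j>0$. It is therefore optimal, and $F(z)=t(z,y(z))$.

The nonlinear terms of (4.2) for cone $j$ are the squares of the three coordinates of $w_j$ and the products of these coordinates with $\lambda_j$. They are linear combinations of seven squares: those of $\lambda_j$, of the three coordinates, and of their three sums with $\lambda_j$. Lemma 2.1 gives $\mu(F,z_1)\le7k'\le7k$. □

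**Theorem 4.3.** Let $F$ be twice continuously differentiable with positive definite Hessian on an open set $U$. On a dense open subset of $U$,

$$\tfrac17\,\mu(F,z)\ \le\ \kappa(F,z)\ \le\ 6\,\mu(F,z).$$

*Proof.* The upper bound holds everywhere by Theorem 2.1. Both $\mu$ and $\kappa$ take values in $\{0,1,\dots,\infty\}$ and have open sublevel sets. Each is therefore locally constant on a dense open set. On a ball where both are constant, the lower bound follows from Theorem 4.2. □

## 5. Applications

### 5.1. Generalized linear fractional programs

Assume that $\delta_i\ne0$ and that $\alpha_{ij}=a_{ij}/b_{ij}$ are nonzero rationals in lowest terms, with $b_{ij}>0$. Put

$$\mathcal L=\sum_{i,j}\left(1+\log_2|a_{ij}|+\log_2b_{ij}\right),\qquad b_i=\operatorname{lcm}_jb_{ij}.$$

**Theorem 5.1.** Let $X\subset[\underline z,\bar z]$ be a full-dimensional polytope on which all numerators and denominators are positive. Let $\gamma\ge0$ satisfy $\nabla^2F+2\gamma I\succ0$ on $X$.

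(a) We have $\kappa(F_\gamma,X)\le36(N+1)\mathcal L$. On every subset of $X$ of sufficiently small diameter, $36\mathcal L$ cones and $O(\mathcal L)$ linear inequalities suffice.

(b) Suppose that no numerator is constant or proportional to another numerator or to a denominator. Then every lift of $F_\gamma$ on a subset of $X$ with nonempty interior has at least $\frac17\sum_i\log_2b_i$ cones.

*Proof.* (a) Invert the ratios that have negative exponents. By Remark 2.1(a), forming one factor and multiplying it into its product costs at most $4+4\log_2|a_{ij}|+4\log_2b_{ij}$ squarings. The quadratic term costs $N\le2\sum_iT_i$ more. Thus $\mu(F_\gamma,z)\le6\mathcal L$ on $X$. Apply Theorems 2.1 and 4.1 and compactness.

(b) Given a lift with $k$ cones, Theorem 4.2 supplies a system (2.1) with $s\le7k$. Its solution $g$ is an algebraic function. Off a complex algebraic hypersurface, its branches under analytic continuation are distinct nonsingular solutions of $s$ quadratic equations. By Bézout's theorem, $g$ has at most $2^s$ branches, and so does $F_\gamma$.

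Let $m_i$ be the $i$-th product in $F$. A loop around a generic zero of numerator $(i,j)$ multiplies $m_i$ by $\exp(2\pi\sqrt{-1}\,\alpha_{ij})$ and fixes the other products. Hence $\sum_i\delta_i\xi_im_i$ is a branch of $F$ for every choice of $b_i$-th roots of unity $\xi_i$.

These branches are distinct. Indeed, suppose that $\sum_i\delta_i(\xi_i-\xi_i')m_i=0$ with $\xi_h\ne\xi_h'$. Continuing along a loop that changes only $m_h$, and subtracting, gives $m_h=0$, which is false. Thus $\prod_ib_i\le2^{7k}$. □

If the $T_i$ and $|\alpha_{ij}|$ are bounded and every $b_i\ge2$, the local bound in (a) matches (b) up to a constant factor.

Minimizing $F_\gamma$ subject to the linear constraints is thus a second-order cone program. Its only error is that of the envelope in (1.1), which is at most $\gamma|\bar z-\underline z|^2/4$. On a region where $\nabla^2F\succ0$, we may take $\gamma=0$, and the relaxation is exact.

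### 5.2. Polynomial objectives

Polynomials arise when the denominators are one and the exponents are positive integers. Let $\mathsf L(P)$ be the least number of nonscalar multiplications in a division-free circuit computing $P$. For a trilinear form $P$, let $\mathsf R(P)$ be its real tensor rank.

**Theorem 5.2.** Let $P$ be a form of degree $d\ge3$ in $N$ variables. Put $P_\gamma=P+\gamma|z|^2$ and $X=[-1,1]^N$.

(a) For all sufficiently large $\gamma$, the function $P_\gamma$ has a lift on $X$ with at most $6(N+2\mathsf L(P))$ cones and $O(N+\mathsf L(P))$ linear inequalities. For every $\gamma$ with $\nabla^2P_\gamma\succ0$ on $X$, we have $\kappa(P_\gamma,X)\le6(N+1)(N+2\mathsf L(P))$.

(b) For every $\gamma$, we have $\mathsf L(P)\le2d^2\kappa(P_\gamma,X)$.

(c) If $P$ is trilinear, then $\mathsf R(P)\le21\,\kappa(P_\gamma,X)$ for every $\gamma$.

*Proof.* (a) We have $\mu(P_\gamma,z)\le N+2\mathsf L(P)$ everywhere, so Theorem 4.1 gives the second claim. For the first, apply Theorem 2.1 to $P_1$ at the origin, and use $\rho^{-d}P_1(\rho z)=P_\gamma(z)$ with $\gamma=\rho^{2-d}$ and $\rho$ small.

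(b) We use Strassen's method of homogeneous components (see [21]). A lift with $k$ cones gives a system (2.1) with $s\le7k$ at some point. Denote homogeneous Taylor components there by superscripts. The component of $P_\gamma$ of degree $d$ is $P$, so

$$P=\sum_lc_lg_l^{(d)},\qquad g_l^{(e)}=\sum_{i=1}^{e-1}L_l^{(i)}L_l^{(e-i)}.$$

Here $L_l^{(1)}=L_l(z,0)$ and $L_l^{(i)}=L_l(0,g^{(i)})$ for $i\ge2$. This recursion uses at most $s\sum_{e=2}^d\lfloor e/2\rfloor\le sd^2/4$ multiplications.

(c) Put $\ell_l=L_l(z,0)$. Then $g_l^{(2)}=\ell_l^2$ and $g_l^{(3)}=2\ell_lL_l(0,g^{(2)})$. Collecting terms gives $P=\sum_{l=1}^s\ell_l^2\ell_l'$ with linear forms $\ell_l'$. The trilinear part of each summand has rank at most three. Hence $\mathsf R(P)\le3s\le21k$. □

**Corollary 5.1.** Let $\kappa_r$ be the least number of cones in a lift of $\operatorname{tr}(ABC)+\gamma|(A,B,C)|^2$ on $[-1,1]^{3r^2}$, minimized over $\gamma$. Then $\log\kappa_r/\log r$ tends to the exponent $\omega$ of matrix multiplication.

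*Proof.* The rank $\mathsf R_r$ of $\operatorname{tr}(ABC)$ satisfies $\mathsf R_r\ge r^2$ and $\mathsf R_r=r^{\omega+o(1)}$ [21]. Since $\mathsf L\le2\mathsf R_r$, Theorem 5.2 gives $\mathsf R_r/21\le\kappa_r\le42\,\mathsf R_r$. □

**Corollary 5.2.** Consider a family of forms of degree at least three, with polynomially bounded degrees and numbers of variables. It belongs to VP over $\mathbb R$ if and only if its members, after adding suitable multiples of $|z|^2$, have lifts on the cube with polynomially many cones and linear inequalities. The permanent has such lifts if and only if $\mathrm{VP}=\mathrm{VNP}$ over $\mathbb R$.

*Proof.* A circuit with $\mathsf L$ nonscalar multiplications can be implemented with $O((N+\mathsf L)^2)$ operations in total. The first statement therefore follows from Theorem 5.2(a,b). The second follows because the permanent is VNP-complete over $\mathbb R$ [22]. □

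### 5.3. Semidefinite models

In contrast with Fawzi's theorem [10], a regular semidefinite model can be converted with polynomially many cones when its value function has positive definite Hessian.

**Corollary 5.3.** Let $F(z)=\min\{c^\top y:A(z,y)\succeq0\}$, where $A$ is affine and of order $r$. Suppose that at every point of a polytope $X$ there is a strictly complementary primal–dual optimal pair $(y,Y)$ at which the system

$$\langle\partial A/\partial y_l,Y\rangle=c_l\quad\text{for all }l,\qquad AY+YA=0$$

has nonsingular Jacobian in $(y,Y)$. If $\nabla^2F\succ0$ on $X$, then $\kappa(F,X)\le12(N+1)r^3$.

*Proof.* The local implicit solution keeps $A+Y\succ0$ and satisfies $(A+Y)^2=(A-Y)^2$. So $A$ and $Y$ are the positive and negative parts of $A-Y$, and the pair remains optimal. The system involves at most $r^3$ products. Lemma 2.1 gives $\mu\le2r^3$, and Theorem 4.1 applies. □

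## 6. Conclusions

For functions with positive definite Hessian, cones in a hybrid model play the role of multiplications in a computation. The two counts agree up to absolute constants at generic points. When the squaring count is bounded at every point of a polytope, a global model costs a further factor of at most $N+1$ in cones. In particular, convexified GLFP objectives with rational exponents can be modeled exactly, without relaxing their terms separately.

The results concern the size of exact models with real coefficients. We have not bounded the bit length of these coefficients or the number of linear inequalities in the global lift, and we make no claim about running times. It remains open whether the factor $N+1$ is necessary, and whether a polynomial version of Theorem 4.2 holds at every point where $F$ is analytic.
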